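# The Smoothed Complexity of Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many constraint evaluations are needed to solve a convex semi-infinite program (SIP) after a small random perturbation. When the constraints are Lipschitz in a $d$-dimensional index, every algorithm needs $\Omega(\epsilon^{-d})$ evaluations in the worst case. We add a Matérn Gaussian field of amplitude $\sigma$ and matching smoothness to arbitrary constraints. A primal-dual algorithm with adaptive Monte Carlo sampling then needs only $\tilde{\mathcal O}(\sigma^{-d}\epsilon^{-2})$ evaluations, for any number of variables. More generally, we find the optimal number of evaluations, up to logarithmic factors, for every Hölder class and every Matérn field of at least that smoothness. With $m$ variables, $\tilde{\mathcal O}(m\sigma^{-d})$ distinct Lipschitz constraints suffice. For almost every Lipschitz right-hand side, the cost is polylogarithmic in $1/\epsilon$.

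## 1 Introduction

A convex SIP asks for a minimizer of $f(x)$ subject to $g(x,\xi)\le0$ for every index $\xi$ in a set $\Xi\subset\mathbb R^d$. Since $g$ need not be concave in $\xi$, even testing feasibility is a global optimization problem.

Wei, Haskell and Zhao [24] proposed a primal-dual algorithm whose dual variable is a Gibbs measure on $\Xi$, integrated by Monte Carlo. Their aim was an $\mathcal O(1/\sqrt K)$ rate with a sample size independent of $d$. Their sample size, however, involves a bound on the dual density, and the general bound they give is exponential in $d$ and $1/\epsilon$. Some such dependence is unavoidable. A violated Lipschitz constraint can be hidden in any cube of side comparable to $\epsilon$, so the worst-case cost is $\Omega(\epsilon^{-d})$.

We show that this obstruction does not survive a small random perturbation. Up to logarithms, the $1/\sqrt K$ rate then holds in every index dimension, with $K$ counting evaluations of single constraints and with feasibility measured over all of $\Xi$. The difficulty is that $x$ is chosen after the perturbation and can cancel it. We determine how much it can cancel.

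### 1.1 Related Work

*Exchange and discretization methods*: Exchange methods [3] assume that a most violated constraint can be found. Grids and adaptive subdivisions are studied in [23, 13]. For a maximum of $N$ Lipschitz convex functions, $\tilde{\mathcal O}(N\epsilon^{-2/3}+\epsilon^{-2})$ evaluations suffice [7, 1]. On a grid this gives $\tilde{\mathcal O}(\epsilon^{-d-2/3}+\epsilon^{-2})$, the best published bound we know that is independent of the number of variables.

*Random constraint sampling*: Uniform sampling gives $\tilde{\mathcal O}(\epsilon^{-d-2})$ evaluations [25, 14]. One Gibbs sample per iteration also suffices [25], but the cost of producing it is not counted there.

*Typical instances*: Smoothed analysis is due to Spielman and Teng [22]. Cortild and Cartis [9] apply it to objectives perturbed by random quadratics. Genericity theorems for smooth SIP [18] are qualitative. A Brownian path can be maximized with polylogarithmically many evaluations [15], and so can a smooth Gaussian path with a nondegenerate maximum [11]. Those two problems have no decision variable that reacts to the noise.

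*Techniques*: Our charging argument is related to the gap estimates of Beier and Vöcking [2] and to target charging in differential privacy [8]. We combine it with leave-one-out stability of regularized minimizers [5]. The algorithm takes the Gibbs dual variable from [24], optimistic refinement from zooming [19, 21], and dyadic time blocks from binary counters [12]. Rejection sampling from approximate exponential weights appears in [1]. The analysis uses a self-bounding inequality in the style of [26].

### 1.2 Contributions

1. We determine the smoothed oracle complexity of convex SIP up to logarithmic factors (Theorem 2.1). When the perturbation has the same smoothness as the constraints, the exponent of $1/\epsilon$ is $2$ for every $d$.
2. We bound the number of nearly active constraints at every scale, with no nondegeneracy assumption and no dependence on the number of variables (Theorem 3.3). We give a primal-dual algorithm whose cost on each instance is controlled by these numbers (Theorem 4.2).
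3. We bound the number of distinct constraints that must be examined when there are $m$ variables, from above and below (Theorems 5.1 and 5.3). We also obtain a polylogarithmic bound for almost every right-hand side, in a sense that involves no noise model (Corollary 5.2).

Section 2 fixes the model. Section 3 studies the perturbed saddle-point problem, Section 4 the primal-dual algorithm, and Section 5 the sample complexity. The theorems are proved in Sections 3–5, and the supporting lemmas in Section 6.

## 2 Preliminaries

Let $\Xi=[0,1]^d$ and $s>0$. The space $\mathcal C^s$ consists of the functions on $\Xi$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Its norm is the largest of these Hölder constants and the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$. Thus $s=1$ is the Lipschitz case of [24]. Fix $\alpha\in(0,1/100]$. An *instance* satisfies:

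- **A1** $\mathcal X\subset\mathbb R^m$ is convex and compact, with diameter at most $1$.
- **A2** $f$ is convex and $\frac12$-Lipschitz.
- **A3** $g(\cdot,\xi)$ is convex and $\frac12$-Lipschitz for every $\xi\in\Xi$.
- **A4** $\|g(x,\cdot)\|_{\mathcal C^s}\le1$ for every $x\in\mathcal X$.
- **A5** Some $\tilde x\in\mathcal X$ has $g(\tilde x,\xi)\le-2\alpha$ for all $\xi$.

The perturbation $b$ is the continuous centered stationary Gaussian field on $\mathbb R^d$ with the Matérn spectral density
$$S(w)=\sigma^2(1+\|w\|^2)^{-\nu-d/2},\qquad \nu\ge s,\quad 0<\sigma\le\sigma_0 .$$
Here $\sigma_0\le1$ is a small constant, chosen in particular so that $\Pr(\max_\Xi|b|>\alpha)\le0.01$. The perturbed problem is
$$\mathbb P_b:\quad \min_{x\in\mathcal X}\{f(x): g(x,\xi)+b(\xi)\le0\ \ \forall\xi\in\Xi\}.$$
An *$\epsilon$-solution* is a point $x\in\mathcal X$ with $f(x)\le\mathrm{val}(\mathbb P_b)+\epsilon$ and $g(x,\xi)+b(\xi)\le\epsilon$ for all $\xi\in\Xi$.

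An algorithm knows $\mathcal X$ and the parameters above. A *call* at $(x,\xi)$ returns $f(x)$, $g(x,\xi)+b(\xi)$, and subgradients of $f$ and $g(\cdot,\xi)$ at $x$. The subgradients have norm at most $\frac12$ and are selected by a rule that does not depend on $b$. Only calls are counted.

Let $\mathrm{Comp}(\epsilon,\sigma)$ be the least budget of calls with which a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$, for every $m$ and every instance. The probability is over $b$ and the algorithm.

Throughout, $L=\ln(1/\epsilon)$. Constants $C$ depend only on $d,s,\nu,\alpha$, and $\epsilon$ is below a threshold depending only on these. Tildes hide factors $L^{C}$. Put
$$\Gamma\triangleq(\epsilon/\sigma)^{d/\nu}\,\epsilon^{-d/s}\ \ge 1 .$$

**Theorem 2.1.** *For $\epsilon\le\sigma\le\sigma_0$,*
$$\mathrm{Comp}(\epsilon,\sigma)=\tilde\Theta\Big(\epsilon^{-2}+\min\{\Gamma\epsilon^{-2},\ \epsilon^{-d/s}\}\Big).$$
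*In particular, if $\nu=s$ then $\Gamma=\sigma^{-d/s}$, and $\tilde{\mathcal O}(\sigma^{-d/s}\epsilon^{-2})$ calls suffice.*

As in [24], the Slater condition lets us bound the dual variable. Let $\rho=1+1/\alpha$, adjoin an extra index $o$, and set
$$h(x,\xi)=f(x)/\rho+g(x,\xi)+b(\xi),\qquad h(x,o)=f(x)/\rho,\qquad F(x)=\max_{\xi\in\Xi\cup\{o\}}h(x,\xi).$$
Each $h(\cdot,\xi)$ is convex and $1$-Lipschitz.

**Lemma 2.2.** *If $\max_\Xi|b|\le\alpha$ and $F(x)\le\min F+t$, then $x$ is a $\rho t$-solution of $\mathbb P_b$.*

## 3 The Perturbed Saddle-Point Problem

### 3.1 Dyadic Cubes

Let $\mathcal Q_j$ be the set of closed dyadic subcubes of $\Xi$ with side $2^{-j}$. We call $j$ their *level*. Define
$$\delta_j=L^2\,2^{-js},\qquad J=\min\{j:\delta_j\le\epsilon\},\qquad \theta=\tfrac12\min\{s,1\}.$$
Then $J\le CL$ and $2^J\le2(L^2/\epsilon)^{1/s}$.

Let $Z$ consist of $o$ and the centers of the cubes of level $\max\{J,\lceil3L/\theta\rceil\}$. Then $\ln|Z|\le CL$. Write $F_Z(x)=\max_{\xi\in Z}h(x,\xi)$.

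For a cube $Q$, let $I_Q$ be tensor-product Lagrange interpolation of degree $\lfloor s\rfloor$ on a fixed pattern of nodes, rescaled to $Q$. Computing $I_Qh(x,\cdot)$ takes $C$ calls.

We call $b$ *regular* if its sup norm and its $\theta$-Hölder constant on $\Xi$ are at most $L^{2/3}$, and $|b-I_Qb|\le L^{2/3}2^{-js}$ on every $Q\in\mathcal Q_j$ with $j\le J$.

**Lemma 3.1.** *The field $b$ is regular with probability at least $1-\epsilon$. For regular $b$, all $x\in\mathcal X$ and all $j\le J$,*
$$F(x)-\epsilon\le F_Z(x)\le F(x),\qquad |h(x,\cdot)-I_Qh(x,\cdot)|\le 2L^{-4/3}\delta_j\ \text{ on }Q\in\mathcal Q_j. \tag{1}$$

### 3.2 A Charging Lemma

Fix a smooth function $\varphi$ that equals $1$ on $[0,1]^d$ and vanishes outside $(-1,2)^d$. For a dyadic cube $P$, let $P^*$ be the open concentric cube with three times the side. Let $\varphi_P$ be the rescaled copy of $\varphi$ that equals $1$ on $P$ and vanishes outside $P^*$. A point lies in $P^*$ for at most $3^d$ cubes $P$ of a given level.

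For $j\le J$, let $i(j)$ be the largest integer $i$ with $4\delta_j2^{i\nu}\le\sigma/L$. This is a level at which the local fluctuations of $b$ are larger than $\delta_j$. Since $\nu\ge s$,
$$i(j)\le j,\qquad 2^{(j-i(j))d}\le C(L^3/\sigma)^{d/\nu}\,2^{jd(1-s/\nu)}\le L^C\,\Gamma. \tag{2}$$
If $i(j)<0$, then (2) already gives $|\mathcal Q_j|\le L^C\Gamma$.

**Lemma 3.2.** *Let $j\le J$ and $i(j)\ge0$. For each $P\in\mathcal Q_{i(j)}$, let $v_P$ be a measurable function of $b$ with $v_P(b+t\varphi_P)=v_P(b)+t$ for all real $t$. Suppose that, for every $b$, at most $N$ of these cubes have $v_P(b)\ge\delta_j$. Then*
$$\mathbb E\,\#\{P: v_P(b)\ge-3\delta_j\}\le3N+1 .$$

### 3.3 Nearly Active Constraints

Fix $x_1\in\mathcal X$ and let $R(x)=\frac\epsilon2\|x-x_1\|^2$. Let $\hat x$ minimize $F_Z+R$ over $\mathcal X$, so that $F_Z(\hat x)\le\min F_Z+\epsilon/2$. This point is used only in the analysis.

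The *slack* of $\xi\in Z$ is $\Delta(\xi)=F_Z(\hat x)-h(\hat x,\xi)\ge0$. A cube $Q\in\mathcal Q_j$ is *critical* if some point of $Z\cap Q$ has slack at most $\delta_j$. Let $n_j$ be the number of critical cubes of level $j$, and put
$$W\triangleq\sum_{j<J}\delta_jn_j .$$

**Theorem 3.3.** *For every instance and every $j\le J$, $\mathbb E\,n_j\le L^C\Gamma/(\epsilon\delta_j)$. Moreover,*
$$\mathbb E\,W\le\overline W\triangleq L^C\min\{\Gamma/\epsilon,\ 1+\epsilon^{1-d/s}\}.$$

*Proof.* Write $\delta=\delta_j$ and note that $\epsilon\delta\le1$. By (2), we may assume $i(j)\ge0$.

For $P\in\mathcal Q_{i(j)}$, delete the constraints in $P^*$ and define
$$F_P(x)=\max_{\xi\in Z\setminus P^*}h(x,\xi),\qquad y_P=\arg\min_{\mathcal X}(F_P+R),\qquad v_P=\max_{\xi\in Z\cap P}h(y_P,\xi)-F_P(y_P).$$
Adding $t\varphi_P$ to $b$ changes neither $F_P$ nor $y_P$, so it increases $v_P$ by $t$.

By the minimax theorem, there is a probability measure $\Lambda$ on $Z$, supported on indices of zero slack, such that $\hat x$ minimizes $\langle\Lambda,h(x,\cdot)\rangle+R(x)$ over $\mathcal X$. Call $P$ *heavy* if $\Lambda(P^*)\ge\epsilon\delta/4$. At most $N=4\cdot3^d/(\epsilon\delta)$ cubes are heavy.

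Suppose $P$ is not heavy, and put $p=\Lambda(P^*)$ and $r=\|y_P-\hat x\|$. Since $p<1$, some index outside $P^*$ has zero slack. Hence $F_P(\hat x)=F_Z(\hat x)$. For $\xi\in Z\cap P^*$ it follows that
$$h(y_P,\xi)\le F_Z(\hat x)+r\le F_P(y_P)+2r .$$
Using strong convexity first at $\hat x$ and then at $y_P$, we obtain
$$\begin{aligned}
F_Z(\hat x)+R(\hat x)+\tfrac\epsilon2r^2&\le\langle\Lambda,h(y_P,\cdot)\rangle+R(y_P)\\
&\le F_P(y_P)+R(y_P)+2pr\\
&\le F_Z(\hat x)+R(\hat x)-\tfrac\epsilon2r^2+2pr .
\end{aligned}$$
Thus $r\le2p/\epsilon<\delta/2$. By Lipschitz continuity,
$$\Big|v_P+\min_{Z\cap P}\Delta\Big|\le2r<\delta .$$
So a cube $P$ that is not heavy has $v_P<\delta$. If it contains a critical cube of level $j$, it also has $v_P>-2\delta$.

Lemma 3.2 now shows that the expected number of cubes $P$ containing a critical cube of level $j$ is at most $N+(3N+1)$. By (2), each $P$ contains at most $L^C\Gamma$ cubes of level $j$. This proves the bound on $\mathbb E\,n_j$, and summing over $j$ gives $\mathbb EW\le L^C\Gamma/\epsilon$. The other bound on $W$ follows from $n_j\le2^{jd}$. ∎

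## 4 The Adaptive Primal-Dual Algorithm

Theorem 3.3 allows about $\Gamma/(\epsilon\delta_j)$ critical cubes at level $j$. To spend $\Gamma\epsilon^{-2}$ calls in total, we must find these cubes without knowing $\hat x$, and spend only about $\delta_j/\epsilon$ calls on each. We do this by evaluating small cubes only at averages of long runs of iterates.

Let $K=2^H$ satisfy $L^5\epsilon^{-2}\le K\le\epsilon^{-3-d/s}$. A *block* is a set $B=\{(q-1)2^l+1,\dots,q2^l\}\subset\{1,\dots,K\}$, and $\bar x_B$ is the average of the iterates $x_k$ with $k\in B$. Let $\mathcal D_k$ be the partition of $\{1,\dots,k\}$ into maximal blocks. It has at most $H+1$ members.

Put $c_s=(1+2^{-s})/(1-2^{-s})$ and
$$a=c_s+2H+1,\qquad a_B=c_s+2(H-\log_2|B|),\qquad\omega_j=\delta_j/(2a).$$
For $Q\in\mathcal Q_j$, write $\delta(Q)=\delta_j$ and define the upper model
$$E_B^Q=I_Qh(\bar x_B,\cdot)+a_B\,\omega_j\quad\text{on }Q.$$
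We treat $\{o\}$ as one more cell that is never split, with $\delta(\{o\})=0$ and $E_B^{\{o\}}=h(\bar x_B,o)$.

**Lemma 4.1.** *Let $b$ be regular. For cells of level at most $J$, and for $\{o\}$:*

*(i) $h(\bar x_B,\cdot)\le E_B^Q\le h(\bar x_B,\cdot)+\delta(Q)/2$ on $Q$.*

*(ii) If $Q'$ is a child of $Q$, then $E_B^{Q'}\le E_B^Q$ on $Q'$.*

*(iii) If $B',B''$ are the two halves of $B$, then $|B|E_B^Q\le|B'|E_{B'}^Q+|B''|E_{B''}^Q$ on $Q$.*

The algorithm grows a tree $\mathcal T_k$ of dyadic cubes. Let $Q_k(\xi)$ be the leaf of $\mathcal T_k$ containing $\xi\in Z$, with $Q_k(o)=\{o\}$. The dual iterate is the probability measure on $Z$ given by
$$\Lambda_k(\xi)\propto e^{\eta V_k(\xi)},\qquad V_k(\xi)=\sum_{B\in\mathcal D_k}|B|\,E_B^{Q_k(\xi)}(\xi),\qquad\eta=\frac{L}{\epsilon K}.$$

We sample from $\Lambda_k$ without tabulating $V_k$. Let $j_B$ be the least $j\le J$ with $|B|\delta_j\le\epsilon K/L^2$, or $J$ if there is none. Define $U_k$ in the same way as $V_k$, except that the term for $B$ uses the tree $\mathcal T_k$ truncated at level $j_B$. Each interpolant in $U_k$ is computed when first needed and then stored.

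> **Algorithm 1** The Adaptive Primal-Dual Algorithm
>
> **Input:** $\epsilon$, $K$, $x_1$, and $\mathcal T_0=\{\Xi\}$.
>
> **For** $k=1,\dots,K$ **do**
> 1. Propose $\xi\in Z$ with probability proportional to $e^{\eta U_{k-1}(\xi)}$. Compute $V_{k-1}(\xi)$ and accept with probability $\min\{1,e^{\eta(V_{k-1}(\xi)-U_{k-1}(\xi))}\}$. Repeat until a proposal is accepted, and call it $\xi_k$.
> 2. Obtain a subgradient $s_k$ of $h(\cdot,\xi_k)$ at $x_k$. Let $x_{k+1}$ be the projection of $x_k-s_k/\sqrt K$ onto $\mathcal X$.
> 3. If $Q_{k-1}(\xi_k)$ is a cube of level less than $J$, add its $2^d$ children to the tree. Call the resulting tree $\mathcal T_k$.
>
> **Return:** $\bar x=\frac1K\sum_{k=1}^Kx_k$.

**Theorem 4.2.** *Fix an instance and a regular $b$. In expectation over the randomness of Algorithm 1,*
$$\mathbb E\,[F(\bar x)-\min F]\le C\epsilon+W/K,\qquad\mathbb E\,[\text{number of calls}]\le CL^2(K+W/\epsilon).$$

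*Proof. Sampling.* If the terms for $B$ in $U_k(\xi)$ and $V_k(\xi)$ differ, then $j_B<J$. By Lemma 4.1(i) and (ii), their difference lies between $0$ and $|B|\delta_{j_B}\le\epsilon K/L^2$. Hence
$$0\le\eta(U_k-V_k)\le(H+1)/L\le C .$$
So $\xi_k$ has conditional law exactly $\Lambda_{k-1}$, and the expected number of proposals per iteration is at most $C$.

*Dual regret.* Let $r_k(\xi)=h(x_k,\xi)+\delta(Q_{k-1}(\xi))/2$. This function is determined before $\xi_k$ is drawn, and its values lie in an interval of length $L^2$.

To pass from $V_{k-1}$ to $V_k$, one adds the block $\{k\}$, merges blocks, and refines the tree. Lemma 4.1 therefore gives $V_k\le V_{k-1}+r_k$. By Hoeffding's lemma,
$$\ln\sum_{Z}e^{\eta V_k}\le\ln\sum_Ze^{\eta V_{k-1}}+\eta\langle\Lambda_{k-1},r_k\rangle+\eta^2L^4/8 .$$
We have $V_0=0$ and $KF_Z(\bar x)\le\max_ZV_K$. Also $\eta^{-1}\ln|Z|+\eta KL^4/8\le C\epsilon K$. With $D=\sum_{k=1}^K\delta(Q_{k-1}(\xi_k))$, summing over $k$ yields
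$$K\,\mathbb EF_Z(\bar x)\le\mathbb E\sum_kh(x_k,\xi_k)+\tfrac12\mathbb ED+C\epsilon K. \tag{3}$$

*Primal regret.* Telescoping $\|x_k-\hat x\|^2$ gives $\sum_k\langle s_k,x_k-\hat x\rangle\le\sqrt K\le\epsilon K$. By convexity,
$$\sum_kh(x_k,\xi_k)\le KF_Z(\hat x)-\sum_k\Delta(\xi_k)+\epsilon K. \tag{4}$$

*Cost of refinement.* Consider the cell $Q=Q_{k-1}(\xi_k)$. If $Q=\{o\}$ or $Q$ has level $J$, then $\delta(Q)\le\epsilon$. If $Q$ is a cube that is not critical, then $\delta(Q)\le\Delta(\xi_k)$. A critical cube of level less than $J$ occurs at most once, because it is then split. Therefore
$$D\le\sum_k\Delta(\xi_k)+\epsilon K+W. \tag{5}$$
Combining (3)–(5) with $F_Z(\hat x)\le\min F_Z+\epsilon/2$ gives
$$K\,\mathbb E[F_Z(\bar x)-\min F_Z]+\tfrac12\mathbb ED\le W+C\epsilon K. \tag{6}$$
Both terms on the left are nonnegative. The error bound follows from (6) and (1).

*Number of calls.* A proposal costs at most $C(H+1)$ calls. So proposals and subgradients cost at most $CLK$ calls in expectation.

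It remains to count the stored pairs $(B,Q)$. There are at most $4K$ pairs with $Q=\Xi$ or $Q=\{o\}$. A cube of level $j+1$ is paired with $B$ only if $j<j_B$, which implies $|B|>\epsilon K/(L^2\delta_j)$. There are at most $2L^2\delta_j/\epsilon$ such blocks. The split that created this cube and its siblings contributed $\delta_j$ to $D$. Hence there are at most $4K+2^{d+1}L^2D/\epsilon$ pairs, each costing $C$ calls. The bound on $\mathbb ED$ in (6) completes the proof. ∎

*Proof of the upper bound in Theorem 2.1.* Let $K$ be the least power of two above $L^5\epsilon^{-2}+\overline W/\epsilon$. Then
$$K=\tilde{\mathcal O}\big(\epsilon^{-2}+\min\{\Gamma\epsilon^{-2},\epsilon^{-d/s}\}\big),$$
so $K$ lies in the permitted range. By Theorems 3.3 and 4.2, the error and the number of calls, restricted to the event that $b$ is regular, have expectations at most $C\epsilon$ and $CL^2K$.

Stop the algorithm if it exceeds ten times the latter bound. By Markov's inequality and Lemmas 3.1 and 2.2, it returns a $C\epsilon$-solution with probability at least $1-0.2-\epsilon-0.01>2/3$. Finally, replace $\epsilon$ by $\epsilon/C$. ∎

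## 5 Sample Complexity

We now count the distinct indices that an algorithm examines. This is the quantity that corresponds to the Monte Carlo sample size in [24].

### 5.1 Upper Bound

Define $h_J(x,\xi)=I_Qh(x,\cdot)(\xi)$ for $\xi\in Z\cap Q$ and $Q\in\mathcal Q_J$, and put $h_J(x,o)=h(x,o)$. Fix an order on $Z$. We work in the affine hull of $\mathcal X$.

> **Algorithm 2** Cutting Planes with Branch and Bound
>
> **Input:** $\epsilon$, $\mathcal X_1=\mathcal X$, and $K=\lceil3mL\rceil$.
>
> **For** $k=1,\dots,K$ **do**
> 1. Let $x_k$ be the centroid of $\mathcal X_k$. Start with the list of cubes $\{\Xi\}$.
> 2. For $j=0,\dots,J-1$, compute $M_Q=\max_{Z\cap Q}I_Qh(x_k,\cdot)$ for each listed $Q$. Let $M$ be the largest of these values and $h(x_k,o)$. *Keep* the cubes with $M_Q\ge M-\delta_j/2$, and replace the list by their children.
> 3. Let $\xi_k$ be the first maximizer of $h_J(x_k,\cdot)$ among $o$ and the points of $Z$ in listed cubes. Obtain a subgradient $s_k$ of $h(\cdot,\xi_k)$ at $x_k$.
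> 4. Set $\mathcal X_{k+1}=\{x\in\mathcal X_k:\langle s_k,x-x_k\rangle\le0\}$.
>
> **Return:** the iterate $x_k$ with the least value of $h_J(x_k,\xi_k)$.

This algorithm is deterministic and uses neither $\sigma$ nor $\nu$.

**Theorem 5.1.** *For regular $b$, Algorithm 2 returns a point with $F(x)\le\min F+3\epsilon$. Conditionally on regularity, it examines $\tilde{\mathcal O}(m\Gamma)$ distinct indices and makes $\tilde{\mathcal O}(m^2\Gamma)$ calls in expectation. If $f$ and $g$ are affine in $x$, one call per index suffices.*

*Proof.* For any $b$, define the *ideal run* by taking $\xi_k$ to be the first maximizer of $h_J(x_k,\cdot)$ over all of $Z$. Call $Q\in\mathcal Q_j$ *exposed* if, at some step of the ideal run, it contains a point of $Z$ within $\delta_j$ of this maximum.

Lemma 6.2 gives the accuracy statement. It also shows that, for regular $b$, the algorithm follows the ideal run and keeps only exposed cubes. Let $N_*$ be the number of exposed cubes of levels less than $J$. The algorithm then uses at most $C(1+N_*)+K$ indices and $CK(1+N_*)$ calls. So it suffices to prove
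$$\mathbb EN_*\le L^Cm\Gamma. \tag{7}$$

Fix $j<J$. By (2), we may assume $i(j)\ge0$. For $P\in\mathcal Q_{i(j)}$, let $x_k^P$ be the iterates of the ideal run with $Z$ replaced by $Z\setminus P^*$. Set
$$v_P=\max_{k\le K}\Big[\max_{Z\cap P}h_J(x_k^P,\cdot)-\max_{Z\setminus P^*}h_J(x_k^P,\cdot)\Big].$$
A cube of level $J$ that contains a point of $Z\setminus P^*$ is disjoint from $P^*$. Also, the subgradients do not depend on $b$. So adding $t\varphi_P$ to $b$ leaves this entire run unchanged. Interpolation reproduces constants, so $v_P$ increases by $t$.

Call $P$ *hit* if the ideal run on $Z$ selects an index in $P^*$. At most $N=3^dK$ cubes are hit. If $P$ is not hit, the two runs coincide by induction on $k$. In that case $v_P\le0$, and $v_P\ge-\delta_j$ whenever $P$ contains an exposed cube of level $j$.

By Lemma 3.2, the expected number of cubes $P$ containing an exposed cube of level $j$ is at most $4N+1$. Multiplying by the bound in (2) and summing over $j$ proves (7). An affine constraint is determined by one value and one gradient, which gives the last statement. ∎

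A Matérn path with $\nu=s$ misses $\mathcal C^s$ by logarithmic factors. The next result stays inside $\mathcal C^s$. Following [17], a Borel subset of a Banach space is *prevalent* if some compactly supported probability measure gives full mass to every translate of it. In finite dimensions, this is equivalent to having full Lebesgue measure.

**Corollary 5.2.** *Fix an instance. For a prevalent set of $b\in\mathcal C^s$, Algorithm 2 makes $\mathcal O(\log^C(1/\epsilon))$ calls as $\epsilon=2^{-k}\to0$. For every $b\in\mathcal C^s$ with $\max|b|\le\alpha$, it returns a $3\rho\epsilon$-solution once $\epsilon$ is small enough.*

*Proof.* Each $b\in\mathcal C^s$ is regular for small $\epsilon$, which gives the second claim. For the first, take independent standard Gaussians $G_P$ and let
$$b'=\sum_{i\ge0}(i+1)^{-2}2^{-is}\sum_{P\in\mathcal Q_i}G_P\varphi_P .$$
The expected $\mathcal C^s$ norm of the $i$th term is $\mathcal O((i+1)^{-3/2})$. So the series converges almost surely in a separable closed subspace of $\mathcal C^s$, and its law is tight.

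Fix $b_0\in\mathcal C^s$, and define $i(j)$ using $\nu=s$ and $\sigma=(J+1)^{-2}$. For $P\in\mathcal Q_{i(j)}$, adding $4\delta_j\varphi_P$ to $b_0+b'$ amounts to shifting $G_P$ by at most $1/L$. This is all that the proof of Lemma 3.2 uses. Hence (7) holds for $b=b_0+b'$, with $\Gamma\le L^C$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $N_*\le mL^{C+2}$ for all large $k$. The set of $b$ with this property is Borel, because each $N_*$ is determined by finitely many linear inequalities in finitely many values of $b$. Every translate of this set has full measure under the law of $b'$. Conditioning that law on a compact set of positive mass proves prevalence. ∎

### 5.2 Lower Bound

The lower bound lets the decision variable cancel $b$ on a subcube. A violated constraint can then be hidden anywhere in that subcube.

**Theorem 5.3.** *Let $m\ge L^2$ and $\epsilon\le\sigma\le\sigma_0$. If $\nu=s$, assume also that $\sigma\le L^{-2}$. Suppose a randomized algorithm examines at most $q$ indices and finds an $\epsilon$-solution with probability at least $2/3$ on every affine instance with $m$ variables. Then*
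$$q\ge\big\lfloor L^{-C}\min\{m\Gamma,\ \epsilon^{-2}\Gamma,\ \epsilon^{-d/s}\}\big\rfloor .$$

*Proof.* Take the subcube $\Omega=[0,\ell]^d$, the box $\mathcal Y$, the functions $\Psi_y$ and the penalty $p$ from Lemma 6.3 (which approximates $b$ on $\Omega$ by a linear family).

Place $M=\lfloor\ell/r\rfloor^d$ disjoint open cubes of side $r=C_1\epsilon^{1/s}$ in $\Omega$. By Lemma 6.3(a), it suffices to prove $q\ge M/100$, and we may assume $M\ge1$. For each center $\zeta$, let $\beta_\zeta\ge0$ be a rescaled smooth bump supported in its cube, with $\beta_\zeta(\zeta)=1$. Choose $C_1$ so large that $\|200\epsilon\beta_\zeta\|_{\mathcal C^s}\le1/4$. A bar denotes the average over the $M$ centers.

For $x=(w,z,y)\in[-\frac14,\frac14]^2\times\mathcal Y$ and $e\in\{-1,1\}$, let $f(x)=w/4$ and
$$g_0(x,\xi)=-\frac w4-\Psi_y(\xi)+\overline{\Psi_y}-p(\xi),\qquad g_{\zeta,e}(x,\xi)=g_0(x,\xi)+100\epsilon\,(1+4ez)\,\beta_\zeta(\xi).$$
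These instances are affine in $x$. By Lemma 6.3(b) they satisfy A1–A5, with $\tilde x=(\frac14,0,0)$.

Suppose $b$ satisfies Lemma 6.3(c), with witness $y$. Take this $y$, together with $z=-e/4$ and $w=4(\overline{\Psi_y}+\epsilon)$. This point is feasible for the instance $(\zeta,e)$. Since $p=0$ on $\Omega$, every one of these instances has optimal value at most $\bar b+2\epsilon$.

Assume $q<M/100$. Fix such a $b$ and the random bits of the algorithm. Let $x^\circ=(w^\circ,z^\circ,y^\circ)$ be its output on $g_0$, and now draw $(\zeta,e)$ uniformly. With probability at least $0.99$, the run on $g_0$ examines no index in the cube of $\zeta$. The output on $g_{\zeta,e}$ is then also $x^\circ$.

Put $u=g_0(x^\circ,\cdot)+b$. If $x^\circ$ is an $\epsilon$-solution for even one pair $(\zeta,e)$, then
$$u\le\epsilon\ \text{ at all centers},\qquad \bar u=\bar b-w^\circ/4\ge-3\epsilon .$$
By Markov's inequality applied to $\epsilon-u$, at most $4\%$ of the centers then have $u\le-99\epsilon$. But when $ez^\circ\ge0$, approximate feasibility at $\zeta$ requires $u(\zeta)\le-99\epsilon$. Also $\Pr(ez^\circ<0)\le1/2$.

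The success probability, averaged over $b$, the random bits and $(\zeta,e)$, is therefore at most $0.01+0.01+0.04+0.5<2/3$. This is a contradiction. ∎

*Proof of the lower bound in Theorem 2.1.* Minimizing a Lipschitz convex function over a Euclidean ball of large dimension, with success probability at least $1/2$, requires $\Omega(\epsilon^{-2})$ first-order queries [20, 6]. Taking $g\equiv-1$ gives $\mathrm{Comp}(\epsilon,\sigma)=\Omega(\epsilon^{-2})$. If $\nu=s$ and $\sigma>L^{-2}$, then $\Gamma\le L^C$ and this already suffices. In all other cases, apply Theorem 5.3 with $m=\lceil\epsilon^{-2}\rceil$. ∎

*Remark 5.4.* (i) Under the hypotheses of Theorem 5.3, the smoothed complexity of linear SIP with $m$ variables is
$$\tilde\Theta\big(\min\{m\Gamma,\ \epsilon^{-2}\Gamma,\ \epsilon^{-d/s}\}\big).$$
The three upper bounds come from Algorithm 2, Algorithm 1, and interpolation on all cubes of level $J$.

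(ii) A fixed uniform sample, as used in [24], keeps $d$ in the exponent. Apply Lemma 3.2 with $j=J-1$, $v_P=\max_Pb-\max_{\Xi\setminus P^*}b$ and $N=3^d$. The set where $b$ is within $\epsilon$ of its maximum then has expected volume $\tilde{\mathcal O}((\epsilon/\sigma)^{d/\nu})$. (If $i(j)<2$, this follows directly from (2).) So even for minimizing $t$ subject to $b(\xi)\le t$, the sampled problem needs $\tilde\Omega((\sigma/\epsilon)^{d/\nu})$ indices before its solution is likely to be $\epsilon$-feasible.

## 6 Proofs of Supporting Results

### 6.1 The Dual Bound

*Proof of Lemma 2.2.* Let $v=\max\{0,\max_\Xi(g(x,\cdot)+b)\}$, so that $\rho F(x)=f(x)+\rho v$. The point $(\alpha x+v\tilde x)/(\alpha+v)$ is feasible, and hence $\mathrm{val}(\mathbb P_b)\le f(x)+v/(2\alpha)$. Since $\rho\min F\le\mathrm{val}(\mathbb P_b)$,
$$f(x)+\rho v\le\mathrm{val}(\mathbb P_b)+\rho t\le f(x)+v/(2\alpha)+\rho t .$$
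The first inequality bounds the optimality gap. Comparing the two ends gives $v\le\rho t$. ∎

### 6.2 The Gaussian Field

We use a compactly supported orthonormal tensor-product wavelet basis of $\mathbb R^d$ with more than $\nu+1$ continuous derivatives and vanishing moments [10]. Its members of level $j\ge0$ are normalized as $\psi_\lambda=\psi(2^j\cdot-k)$, and level $0$ includes the scaling functions. Each point lies in at most $C$ supports per level. Since $b$ is continuous, its expansion $\sum_\lambda b_\lambda\psi_\lambda$, with $b_\lambda=2^{jd}\int b\psi_\lambda$, converges uniformly on $\Xi$.

**Lemma 6.1.** *Let $u\ge1$. With probability at least $1-e^{-u}$, for all $j$ and all wavelets of level $j$ whose support meets $\Xi$,*
$$|b_\lambda|\le A_j(u)\triangleq C\sigma2^{-j\nu}\sqrt{j+u}.$$

*Proof.* A wavelet coefficient is a centered Gaussian with variance
$$\int|\hat\psi(2^{-j}w)|^2S(w)\,dw\le\sigma^22^{-2j\nu}\int|\hat\psi(w)|^2\|w\|^{-2\nu-d}\,dw\le C\sigma^22^{-2j\nu}.$$
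The last integral is finite because of the vanishing moments. A scaling coefficient has variance at most $C\sigma^2$. Now take a union bound over the at most $C2^{jd}$ coefficients of each level. ∎

*Proof of Lemma 3.1.* Apply Lemma 6.1 with $u=L$, and let $b_l$ be the level-$l$ part of $b$. On $\Xi$, its derivatives of order $q\le\lfloor s\rfloor+1$ are bounded by $C2^{lq}A_l(L)$. Since $\theta<\nu$, summing over $l$ bounds the sup norm and the $\theta$-Hölder constant of $b$ by $C\sqrt L$. On $Q\in\mathcal Q_j$,
$$|b-I_Qb|\le C\sum_{l\ge0}A_l(L)\min\{1,\,2^{(l-j)(\lfloor s\rfloor+1)}\}\le C2^{-js}\sqrt{j+L},$$
because $\nu\ge s$ and $\lfloor s\rfloor+1>s$. As $J\le CL$, the field is regular.

The operator $I_Q$ reproduces polynomials of degree $\lceil s\rceil-1$. So A4 gives $|g(x,\cdot)-I_Qg(x,\cdot)|\le C2^{-js}$ on $Q$, which proves the second part of (1). Finally, $h(x,\cdot)$ varies by at most $CL^{2/3}2^{-3L}\le\epsilon$ on each of the cubes that define $Z$. This proves the first part. ∎

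*Proof of Lemma 3.2.* We use the Cameron–Martin theorem [4]. If $\phi$ has Cameron–Martin norm $\kappa$, then the law of $b+\phi$ has density $e^{\kappa G-\kappa^2/2}$ with respect to the law of $b$, where $G$ is a standard Gaussian functional of $b$. For a stationary field, $\kappa^2$ is a constant multiple of $\int|\hat\phi|^2/S$.

For $P$ of level $i$, rescaling gives $\int|\hat\varphi_P|^2/S\le C\sigma^{-2}2^{2i\nu}$. By the definition of $i(j)$, the function $\phi=4\delta_j\varphi_P$ therefore has $\kappa\le C/L$.

Let $u=\sqrt{2Jd}$, so that $\kappa(u+1)\le1$. Splitting according to whether $G\le u+1$,
$$\begin{aligned}
\Pr(v_P(b)\ge-3\delta_j)&=\Pr(v_P(b+\phi)\ge\delta_j)\\
&\le e\Pr(v_P(b)\ge\delta_j)+\Pr(G+\kappa>u+1)\\
&\le3\Pr(v_P(b)\ge\delta_j)+e^{-Jd}.
\end{aligned}$$
Sum over the at most $2^{Jd}$ cubes $P$. ∎

### 6.3 Upper Models and Cutting Planes

*Proof of Lemma 4.1.* Since $a\le CL$, the interpolation error in (1) is at most $\omega_j$. Hence, on $Q\in\mathcal Q_j$,
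$$h(\bar x_B,\cdot)+(a_B-1)\omega_j\le E_B^Q\le h(\bar x_B,\cdot)+(a_B+1)\omega_j .$$
Part (i) follows from $1\le a_B\le a-1$. Part (ii) follows from $(a_B+1)2^{-s}\le a_B-1$, which holds because $a_B\ge c_s$. Part (iii) follows from convexity of $h$ in $x$ and $a_{B'}-1=a_{B''}-1=a_B+1$. For the cell $\{o\}$, only convexity is needed. ∎

**Lemma 6.2.** *For regular $b$, Algorithm 2 follows the ideal run, keeps only exposed cubes, and returns a point with $F(x)\le\min F+3\epsilon$.*

*Proof.* Fix $k$ and let $\mu=\max_Zh_J(x_k,\cdot)$. By (1), $|h_J-I_Qh|\le\delta_j/4$ on $Z\cap Q$ for $Q\in\mathcal Q_j$.

Suppose the list at level $j$ covers every maximizer other than $o$. Then $|M-\mu|\le\delta_j/4$. A cube containing a maximizer has $M_Q\ge\mu-\delta_j/4\ge M-\delta_j/2$, so it is kept. Any kept cube contains a point of $Z$ with $h_J\ge M-3\delta_j/4\ge\mu-\delta_j$. Induction on $j$ and $k$ proves the first two claims.

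Since $|h-h_J|\le\epsilon/8$, we have $h(x_k,\xi_k)\ge F_Z(x_k)-\epsilon/4$. Thus
$$\langle s_k,x-x_k\rangle\ge0\quad\Longrightarrow\quad F_Z(x)\ge F_Z(x_k)-\epsilon/4 .$$
If some $s_k$ vanishes, then $F_Z(x_k)\le\min F_Z+\epsilon/4$. Otherwise, each cut through the centroid leaves at most a fraction $1-1/e$ of the volume, by Grünbaum's theorem [16]. So $\mathrm{vol}(\mathcal X_{K+1})<\epsilon^m\mathrm{vol}(\mathcal X)$. If $x^*$ minimizes $F_Z$, some point of $(1-\epsilon)x^*+\epsilon\mathcal X$ has therefore been cut off.

In either case, some iterate has $F_Z(x_k)\le\min F_Z+5\epsilon/4$. Selecting the output by $h_J$ loses at most $\epsilon/4$, and passing from $F_Z$ to $F$ loses at most $\epsilon$. ∎

### 6.4 Cancelling the Perturbation

**Lemma 6.3.** *Under the hypotheses of Theorem 5.3, there are a cube $\Omega=[0,\ell]^d\subset\Xi$, a box $\mathcal Y\subset\mathbb R^{m-2}$ that contains $0$ and has diameter at most $\frac12$, a linear map $y\mapsto\Psi_y\in\mathcal C^s$, and a function $p\ge0$ vanishing on $\Omega$. None of these depends on $b$, and they satisfy:*

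*(a) $\ell^d\ge L^{-C}\min\{1,\ m(\epsilon/\sigma)^{d/\nu},\ \epsilon^{-2}(\epsilon/\sigma)^{d/\nu}\}$.*

*(b) $\|p\|_{\mathcal C^s}\le\frac14$, $\|\Psi_y\|_{\mathcal C^s}\le\frac1{20}$ for $y\in\mathcal Y$, and $y\mapsto\Psi_y(\xi)$ is $\frac1{20}$-Lipschitz for every $\xi$.*

*(c) With probability at least $0.99$, some $y\in\mathcal Y$ has $|b-\Psi_y|\le\epsilon+p$ on $\Xi$.*

*Proof.* Let $J_0$ be the least integer with $\sigma2^{-J_0\nu}\le\epsilon/L$. Then $1\le J_0\le CL$. Define $n$ and $\ell$ by
$$n=(\ell2^{J_0})^d=L^{-5d}\min\{m,\ \epsilon^{-2},\ 2^{J_0d}\}.$$
This gives (a), as well as $\ell^d\le L^{-5}$ and $n\epsilon^2\le L^{-5}$. Let $p(\xi)=c_1\sum_i(\xi_i-\ell)_+^s$, where the constant $c_1>0$ is small enough that $\|p\|_{\mathcal C^s}\le1/4$.

Let $\mathcal I$ consist of the wavelets of levels $j\le J_0$ whose support meets $\Xi$ and comes within sup-distance $2^{-j}$ of $\Omega$. There are at most $C(1+(\ell2^j)^d)$ of them at level $j$. So $|\mathcal I|\le C(L+n)\le m-2$, and we fix the unused coordinates at zero.

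Write $A_j=A_j(5)$, and let $j$ denote the level of $\lambda$. Define
$$\Psi_y=\sum_{\lambda\in\mathcal I}\frac{y_\lambda\psi_\lambda}{C_2(j+1)},\qquad\mathcal Y=\{y:|y_\lambda|\le C_2(j+1)A_j\}.$$
Since $\sum_j(j+1)^{-2}$ is finite, a large constant $C_2$ gives the Lipschitz bound in (b). The squared diameter of $\mathcal Y$ is at most
$$C\sum_{j\le J_0}(j+1)^3\sigma^22^{-2j\nu}\big(1+(\ell2^j)^d\big)\le C\sigma^2+CL^4(\ell^d+n\epsilon^2)\le\tfrac14 .$$

Put $\tau=\sum_{j\le J_0}2^{js}A_j$. Then $\|\Psi_y\|_{\mathcal C^s}\le C\tau$ on $\mathcal Y$. If $\nu>s$, then $\tau\le C\sigma_0$. If $\nu=s$, then $\tau\le C\sigma L^{3/2}\le CL^{-1/2}$. So $\tau$ is below any prescribed constant when $\sigma_0$ and $\epsilon$ are small. This proves (b).

The event of Lemma 6.1 with $u=5$ has probability at least $0.99$. On it, take $y_\lambda=C_2(j+1)b_\lambda$. The levels above $J_0$ contribute at most $C\sum_{j>J_0}A_j\le\epsilon$ to $|b-\Psi_y|$.

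Let $t$ be the sup-distance from $\xi\in\Xi$ to $\Omega$. An omitted wavelet of level $j\le J_0$ can be nonzero at $\xi$ only if $2^{-j}<t$. These wavelets contribute at most
$$C\sum_{j\le J_0,\ 2^{-j}<t}A_j\le C\tau t^s\le c_1t^s\le p(\xi).$$
This proves (c). ∎

## 7 Conclusion

After a random perturbation of matching smoothness, the index dimension no longer enters the exponent of $1/\epsilon$ in the cost of a convex SIP. It enters through the factor $\sigma^{-d/s}$, which Theorem 5.3 shows to be necessary, and through constants and logarithms. This achieves the aim of [24] in the smoothed sense, provided that the sample adapts to the dual iterates. Smoother perturbations help less, by the amount given in Theorem 2.1.

Our bounds concern the perturbed problem and count oracle calls, not arithmetic operations. We have not optimized the powers of $\log(1/\epsilon)$, which grow with $d$. For nonlinear constraints at high accuracy, the number of distinct constraints is determined, but the number of calls is known only to lie between $m\Gamma$ and $m^2\Gamma$ up to logarithms.
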